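\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Simplifying the Convergence Proof of\\ Sharpness-Aware Minimization with Fisher Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware minimization with a Fisher mask (FSAM) converges at the rate $O(1/\sqrt{bT})$ on smooth nonconvex problems, where $b$ is the batch size and $T$ is the number of steps. The existing proof takes five lemmas and several pages, because both the perturbation and the adaptive learning rate depend on the current batch. In this paper, we give a self-contained proof of less than a page. In short, we shift the descent bound by a constant so that each of its coordinates is nonnegative. \emph{The learning rate can then be replaced by its previous value in the whole bound at once}, and one scalar inequality handles the noise and the perturbation together. The proof recovers the original theorem in full. It also allows an eight times larger learning rate, removes two of the six terms in the bound, and reduces two others.
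\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) \citep{foret} trains a model with gradients taken at adversarially perturbed weights. For fine-tuning language models, \citet{zhong} propose FSAM, which perturbs only the weights with the largest empirical Fisher information. Their main theorem states that FSAM with an adaptive learning rate converges with a linear speedup in the batch size, whatever the mask.

The obstacle in proving this theorem is that one batch determines three things: the gradient, the point where it is evaluated, and the learning rate that multiplies it. The original proof separates them by adding and subtracting a delayed learning rate and an auxiliary perturbation built from the full gradient. Each resulting error term needs its own estimate, and three free parameters are tuned at the end. It is natural to ask \emph{whether the theorem can be proved without this decomposition}.

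We show that it can, in two steps. First, smoothness bounds the change in the loss by a sum over coordinates, weighted by the learning rates. After a constant shift every summand is nonnegative, so passing to the previous, larger learning rates can only increase the sum. Second, those weights do not depend on the current batch, so the expectation is a one-dimensional computation.

Our contributions are as follows. (1) We prove the convergence theorem of FSAM from the standard descent inequality and the inequality $2uv\le u^2+v^2$, with no auxiliary point and no parameter to tune. (2) We obtain a bound that is no larger than the original one in any term and holds for a wider range of learning rates.

\section{Related Work}

\paragraph{Convergence of SAM and its variants.}
For non-adaptive steps, \citet{andriushchenko} analyze unnormalized SAM, and \citet{mi} analyze masked SAM. In the same setting, \citet{li} show that any perturbation of norm $\rho$ gives convergence when the stochastic gradients are Lipschitz. We borrow their observation that only the size of the perturbation matters. For adaptive steps, the closest work after \citet{zhong} is AdaSAM \citep{sun}, which has momentum and no mask, and uses the same decomposition. \citet{cheng} study a sparse-layer variant under different, coordinate-wise assumptions and bound the $\ell_1$ norm of the gradient.

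\paragraph{Adaptive and biased gradient methods.}
The learning rate of FSAM is that of AMSGrad \citep{reddi}. Delaying this rate by one step and telescoping the differences is a standard technique \citep{chen,zhou}. In particular, our potential function, the loss plus a multiple of the $\ell_1$ norm of the learning rate, comes from the analysis of \citet{zhou}. \citet{alacaoglu} simplify the treatment of momentum in AMSGrad without a perturbation. For biased gradients, \citet{ajalloeian} prove a descent lemma for SGD, and our Lemma~\ref{lem} is a scalar variant of it in which the bias may be correlated with the noise. \citet{surendran} treat biased AMSGrad under an assumption on the alignment between the preconditioned update and the gradient.

The ingredients of our proof therefore have precedents, and what we add is their combination into a short argument. It differs from those of \citet{zhong} and \citet{sun} in three respects: 1) \emph{the perturbation}: we compare two gradients of the same batch and never introduce a full-gradient perturbation; 2) \emph{the learning rate}: we delay it once, in the linear and quadratic terms together; 3) \emph{the constants}: they come from a convex combination and need no tuning.

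\section{Methodology}

We first fix the notation and recall the algorithm. We then state the convergence theorem and deduce the original one from it.

\subsection{Sharpness-Aware Minimization}

\paragraph{Preliminary.}
Let $f_i:\mathbb{R}^d\to\mathbb{R}$ be the loss on example $i$. The training loss is $f=\E_i f_i$, with $\nabla f=\E_i\nabla f_i$ and $f^*=\inf f>-\infty$. A batch $B$ consists of $b$ independent examples, and $f_B=\frac1b\sum_{i\in B}f_i$. The norm $\|\cdot\|$ is Euclidean. Products, powers, maxima and inequalities of vectors are taken coordinate-wise, and a scalar used as a vector is repeated in every coordinate.

\paragraph{The perturbed gradient.}
Given a radius $\rho\ge0$, SAM computes $h=\nabla f_B(x)$ and then updates $x$ with the gradient of the same batch at $x+\rho h/\|h\|$. We set $h/\|h\|=0$ when $h=0$.

\subsection{Sharpness-Aware Minimization with Fisher Mask}

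FSAM multiplies the perturbation by a binary mask. Algorithm~\ref{alg} is the recursion analyzed by \citet{zhong}, indexed by iterations as in their proof. Their mask selects the largest entries of the empirical Fisher information. We allow any mask, which may depend on the past, on the current batch and on additional samples.

\begin{algorithm}[ht]
\caption{FSAM \citep{zhong}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE point $x_0$, learning rate $\gamma>0$, radius $\rho\ge0$, $\beta_2\in[0,1]$, $\delta>0$, $v_{-1}=0$, $\hat v_{-1}=\delta^2$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a batch $B_t$ independently of the past, and choose a mask $m_t\in\{0,1\}^d$.
\STATE $h_t=\nabla f_{B_t}(x_t)$, \quad $\epsilon_t=\rho\, m_th_t/\|h_t\|$, \quad $g_t=\nabla f_{B_t}(x_t+\epsilon_t)$
\STATE $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, \quad $\hat v_t=\max(\hat v_{t-1},v_t)$
\STATE $x_{t+1}=x_t-\gamma\,\hat v_t^{-1/2}g_t$
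\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

We use the same hypotheses as the original proof. Two of them, the smoothness of each $f_i$ and the condition $\delta\le G$, are used there without being stated. Section~\ref{sec:needed} shows that the original statement is false if either is dropped.

\begin{assumption}[Smoothness]\label{a1}
For some $L>0$ and all $i,x,y$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a2}
For all $x$, we have $\E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded gradient]\label{a3}
For some $G\ge\delta$ and all $i,x$, we have $\|\nabla f_i(x)\|_\infty\le G$.
\end{assumption}

By averaging, Assumptions~\ref{a1} and~\ref{a3} also hold for $f$ and for every $f_B$.

\begin{theorem}\label{thm}
Under Assumptions~\ref{a1}--\ref{a3}, if $\gamma\le\delta/L$, then for every $T\ge1$,
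\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le
\frac{2G\,(f(x_0)-f^*)}{\gamma T}
+\frac{2G^3d}{T}\Big(\frac1\delta-\frac1G\Big)
+\frac{2GL^2\rho^2}{\delta}
+\frac{2G\gamma L\sigma^2}{b\delta^2}.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{app}. The original theorem is an immediate consequence.

\begin{corollary}[Theorem 1 of \citealp{zhong}]\label{cor}
Under Assumptions~\ref{a1}--\ref{a3}, if $\gamma\le\delta/(8L)$, then
\begin{equation}\label{eq:old}
\begin{split}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|^2\le{}&
\frac{2G\,(f(x_0)-f^*)}{\gamma T}
+\frac{2G^3d}{T}\Big(\frac1\delta-\frac1G\Big)
+\frac{20GL^2\rho^2}{\delta}
+\frac{4G\gamma L\sigma^2}{b\delta^2}\\
&+\frac{4G\gamma L^2\rho^2}{\delta^2}
+\frac{4\gamma LG^3d}{T}(G^2-\delta^2).
\end{split}
\end{equation}
\end{corollary}

Indeed, each term of \eqref{eq:main} is at most the term in the same position in \eqref{eq:old}, and the last two terms of \eqref{eq:old} are nonnegative.\footnote{The first numerator is printed as $2Gf(x_0)-f^*$ in \citet{zhong}. We restore the parentheses, as the last display of their convergence proof requires.}

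The linear speedup follows as well. Fix constants $c,c'>0$ and take $\gamma=c\sqrt{b/T}$ and $\rho\le c'(bT)^{-1/4}$, which covers the original choice $\rho=O(1/\sqrt{bT})$. Once $T\ge b\max\{1,(cL/\delta)^2\}$, we have $\gamma\le\delta/L$ and $1/T\le1/\sqrt{bT}$. All four terms of \eqref{eq:main} are then $O(1/\sqrt{bT})$.

\section{Analysis and Discussion}

We now compare the proof with the earlier ones and examine the two implicit hypotheses.

\subsection{Where Does the Simplification Come From?}

Table~\ref{tab} summarizes the comparison. The lemma numbers in the next two paragraphs, when preceded by ``their'', refer to \citet{zhong}.

\begin{table}[ht]
\centering
\caption{Proofs and bounds for SAM with an adaptive learning rate. The result of \citet{sun} also covers momentum and is shown with the momentum set to zero.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & \citet{zhong} & \citet{sun} & This paper\\
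\midrule
Auxiliary full-gradient perturbation & yes & yes & no\\
Squared differences of learning rates & yes & yes & no\\
Free parameters in the proof & yes & yes & no\\
\midrule
Largest learning rate & $\delta/(8L)$ & $\delta/(16L)$ & $\delta/L$\\
Coefficient of $GL^2\rho^2/\delta$ & 20 & 45 & 2\\
Coefficient of $G\gamma L\sigma^2/(b\delta^2)$ & 4 & 8 & 2\\
Number of terms in the bound & 6 & 6 & 4\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The learning rate.}
Their Lemma~2 and the first half of their Lemma~5 estimate the cost of the delay in the linear and quadratic terms separately. Both are replaced by the single comparison \eqref{eq:delay}. The quadratic term is nonnegative, so delaying it costs nothing. This is why the last term of \eqref{eq:old} disappears.

\paragraph{The perturbation.}
Their Lemmas~3 and~4 pass from the actual perturbation to the full-gradient perturbation, and from there to no perturbation. The second half of their Lemma~5 bounds the second moment of $g_t$. All three estimates are replaced by Lemma~\ref{lem} below and the bound $\|g_t-h_t\|\le L\rho$. No independence between the perturbation and the batch is needed.

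\subsection{Are the Implicit Hypotheses Necessary?}
\label{sec:needed}

\paragraph{The condition $\delta\le G$.}
The original proof uses it in the form $\hat v_t^{-1/2}\ge1/G$, and it can always be arranged by increasing $G$. If $0<G<\delta$, take $f_i\equiv0$, $\sigma=0$ and $\rho$ small. The right side of \eqref{eq:old} is then negative, so the bound fails.

\paragraph{Smoothness of each loss.}
\citet{zhong} state smoothness for $f$ and apply it to $f_i$ in their Lemmas~3--5, while \citet{sun} state it for both. Smoothness of $f$ alone is not enough. Let $d=b=\delta=1$, $m_t=1$, $x_0=0$ and $\rho>0$. Take two equally likely losses $f_\pm(x)=\sin x\pm u(x)$, where
\[
u'(x)=2\cos\frac{\pi x}{2\rho}-\cos\rho\,\sin\frac{\pi x}{2\rho}.
\]
Then $f=\sin$ is $1$-smooth, and Assumptions~\ref{a2} and~\ref{a3} hold with $\sigma=3$ and $G=4$ for every $\rho$. Since $f_+'(0)=3$ and $f_-'(0)=-1$, the perturbed gradient at the origin is either $f_+'(\rho)=0$ or $f_-'(-\rho)=0$. The iterates never move, so the left side of \eqref{eq:old} equals $1$. With $L=1$ and $\gamma=\rho=T^{-1/2}$, its right side tends to $0$.

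\section{Conclusion}

We have proved the convergence theorem of FSAM with one monotonicity step and one scalar inequality, and improved its constants along the way. The mask enters only through $\|\epsilon_t\|\le\rho$, so the same proof applies to every perturbation rule with this property.

\section*{Limitations}

Like the original theorem, our result concerns the AMSGrad-type update without momentum and assumes bounded gradients. We improve the constants but not the order of the rate. Since the bound holds for every mask, it does not explain why the Fisher mask helps in practice. We also do not revisit the separate generalization bound in the appendix of \citet{zhong}, which follows \citet{foret}.

\appendix
\section{Appendix}
\subsection{Complete Proof}
\label{app}

\begin{lemma}\label{lem}
Let $g,h$ be bounded real random variables, let $a=\E h$, and let $\kappa\in[0,1]$. Then
\[
\E[\kappa g^2-2ag]\le-a^2+2\,\E(g-h)^2+2\kappa\,\E(h-a)^2 .
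\]
\end{lemma}

\begin{proof}
Both sides are affine in $\kappa$, so it suffices to check the endpoints. For $\kappa=0$, take expectations in $-2ag\le-2ah+a^2+(g-h)^2$. For $\kappa=1$, take expectations in
\[
g^2-2ag=-a^2+(g-a)^2\le-a^2+2(g-h)^2+2(h-a)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $\eta_t=\hat v_t^{-1/2}$, $a_t=\nabla f(x_t)$ and $\kappa=\gamma L/\delta\le1$. Since $g_t^2\le G^2$, induction gives $v_t\le G^2$. As $\hat v_t$ is a running maximum that starts at $\delta^2\le G^2$, we have
\begin{equation}\label{eq:eta}
1/G\le\eta_t\le\eta_{t-1}\le1/\delta\qquad(t\ge0).
\end{equation}
In particular the steps are bounded, so all expectations below are finite. Define
\[
\Phi_t=f(x_t)+\gamma G^2\|\eta_{t-1}\|_1,\qquad q_t=\kappa g_t^2-2a_tg_t\in\mathbb{R}^d .
\]

\emph{Step 1: delay the learning rate.} The $L$-smoothness of $f$ and the bound $\gamma L\eta_t\le\kappa$ give
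\[
f(x_{t+1})\le f(x_t)-\gamma\langle a_t,\eta_tg_t\rangle+\frac{L\gamma^2}{2}\|\eta_tg_t\|^2
\le f(x_t)+\frac\gamma2\langle\eta_t,q_t\rangle .
\]
Since $a_tg_t\le G^2$, the vector $q_t+2G^2$ is nonnegative. Using $\eta_t\le\eta_{t-1}$, we get
\begin{equation}\label{eq:delay}
\Phi_{t+1}\le f(x_t)+\frac\gamma2\langle\eta_t,\,q_t+2G^2\rangle
\le f(x_t)+\frac\gamma2\langle\eta_{t-1},\,q_t+2G^2\rangle
=\Phi_t+\frac\gamma2\langle\eta_{t-1},q_t\rangle .
\end{equation}

\emph{Step 2: average over the batch.} Let $\E_t$ denote expectation conditional on everything drawn before $B_t$, which fixes $a_t$, $\eta_{t-1}$ and $\Phi_t$. The batch consists of $b$ independent examples, so $\E_th_t=a_t$ and $\E_t\|h_t-a_t\|^2\le\sigma^2/b$. Also $\|g_t-h_t\|\le L\|\epsilon_t\|\le L\rho$. Applying Lemma~\ref{lem} in each coordinate and then \eqref{eq:eta}, we obtain from \eqref{eq:delay}
\begin{align*}
\E_t\Phi_{t+1}-\Phi_t
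&\le\frac\gamma2\big\langle\eta_{t-1},\,-a_t^2+2\,\E_t(g_t-h_t)^2+2\kappa\,\E_t(h_t-a_t)^2\big\rangle\\
&\le-\frac{\gamma}{2G}\|a_t\|^2+\frac\gamma\delta\Big(L^2\rho^2+\frac{\kappa\sigma^2}{b}\Big).
\end{align*}
Take expectations, sum over $0\le t<T$, and multiply by $2G/(\gamma T)$:
\[
\frac1T\sum_{t=0}^{T-1}\E\|a_t\|^2\le\frac{2G}{\gamma T}\,(\Phi_0-\E\Phi_T)+\frac{2GL^2\rho^2}{\delta}+\frac{2G\gamma L\sigma^2}{b\delta^2}.
\]
Finally, $\Phi_0-\Phi_T\le f(x_0)-f^*+\gamma G^2d\,(1/\delta-1/G)$ by \eqref{eq:eta}, which gives \eqref{eq:main}.
\end{proof}

\end{document}
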